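# Out of Order: The Privacy of Gibbs Samplers That Have Not Mixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private sampling is often implemented by a Gibbs sampler that visits the variables in a fixed order and stops without a proof of convergence. Known guarantees for its output either grow with the number of updates or assume mixing on every database. We determine the worst-case privacy of this sampler. For losses in $[0,1]$, $n$ records, inverse temperature $\beta$ and initialization from the prior, every schedule of period $d$ satisfies Gaussian differential privacy with parameter $O(d\beta\sqrt{1+\beta}/n)$ after any number of updates. No convexity, smoothness, reversibility or mixing is assumed. The bound is tight up to a constant whenever it is at most one and $\beta$ exceeds a universal constant, already for coordinate updates in $\mathbb R^d$, $d\ge3$. Periodicity is necessary: with three blocks and a data-independent schedule, the output can reveal a single record, however large $n$ is.

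## 1 Introduction

Statistical models are routinely fitted to sensitive records. A standard way to protect those records is to publish one draw from a tempered posterior, which is differentially private as an instance of the exponential mechanism [15, 20]. An exact draw is seldom available. Implementations such as private principal component analysis [6] therefore run a *Gibbs sampler* for finitely many sweeps, and the privacy proof no longer applies to what is published. Ganesh and Talwar [11] identify this gap as a basic problem with heuristic samplers.

Two kinds of analysis are known. The first charges for each update and composes the charges [10], so its bound diverges as the sampler runs. The second transfers privacy from the target through a convergence bound that holds on every database [4, 18, 20]. Such bounds are rarely available for multimodal targets. For noisy gradient descent, Altschuler and Talwar [1] prove that the privacy loss saturates under convexity, and ask what structure could replace convexity. Bertazzi et al. [4] obtain time-uniform bounds for certain non-convex Langevin algorithms, using Girsanov's theorem. Neither argument covers Gibbs updates.

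*Does a private target make its Gibbs sampler private?* We show that the answer depends on the order of the updates. One record changes each conditional distribution only slightly, but a suitable order accumulates these changes in a slowly moving part of the state. Three blocks are enough to expose a record.

*Does a fixed cyclic order limit this accumulation?* We prove that it does, and we find the limit. Our results are as follows.

**(1.)** Every schedule of period $d$ has privacy parameter $O(d\beta\sqrt{1+\beta}/n)$, uniformly over run lengths, priors and state spaces (Theorem 4.1).

**(2.)** The dependence on $d$, $\beta$ and $n$ is optimal for the usual systematic scan (Theorem 3.1).

**(3.)** No such bound holds in terms of the number of distinct blocks (Theorem 3.2).

The closest earlier guarantee is due to Harel et al. [12]. They also start from the prior, and use monotonicity of relative entropy to bound the generalization gap of a Markov process by $\tilde O(\sqrt{\beta/n})$ at all times. Their argument does not control individual records. Indeed, the same monotonicity holds for the non-private sampler in (3.). He et al. [13] show that scan order can change mixing times by polynomial factors. We give a sharp counterpart for privacy.

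## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$.

### 2.1 Gaussian Differential Privacy

Two databases of $n$ records are *neighbours* if they differ in one record. Let $\Phi$ be the standard normal distribution function.

**Definition 2.1 (Gaussian differential privacy [9]).** A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbours $D,D'$ and all events $A$,
$$\mathbb P[\mathcal M(D)\in A]\le\Phi\big(\Phi^{-1}(\mathbb P[\mathcal M(D')\in A])+\mu\big).$$

**Remark 2.2.** A $\mu$-GDP mechanism is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$. On databases differing in $k$ records, its outputs have total variation distance at most $2\Phi(k\mu/2)-1\le k\mu/\sqrt{2\pi}$ [9].

### 2.2 Gibbs Samplers and Schedules

Let $\nu$ be a prior on a standard Borel space $\Omega$, and let $\ell(x;z)\in[0,1]$ be a measurable loss. A database $D=(z_1,\dots,z_n)$ defines
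$$U_D(x)=\frac\beta n\sum_{i=1}^n\ell(x;z_i),\qquad \pi_D(dx)\propto e^{-U_D(x)}\nu(dx).$$
An exact draw from $\pi_D$ is $(2\beta/n,0)$-differentially private.

A *block* is specified by a data-independent measurable statistic $\phi(x)$, with values in a standard Borel space, that its update leaves unchanged. For coordinate $j$, this statistic is the vector of all other coordinates.

**Definition 2.3 (Gibbs sampler).** Given a deterministic *schedule* $\phi_1,\dots,\phi_T$:

1. Draw $X_0\sim\nu$.
2. For $t=1,\dots,T$, draw $X_t$ from $\pi_D$ conditioned on $\phi_t(X_t)=\phi_t(X_{t-1})$.
3. Release $X_T$.

The schedule has *period* $d$ if $\phi_{t+d}=\phi_t$ whenever both are defined. One period is a *sweep*. The *systematic scan* on $\mathbb R^d$ repeatedly updates coordinates $1,\dots,d$ in order. Its sweep is in general not reversible.

## 3 A Private Target Does Not Make a Private Sampler

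**Threat model.** The adversary knows the prior, the loss, the schedule and all but one of the records. It observes $X_T$. Earlier states and the sampler's random draws remain secret.

**Leakage due to long sweeps.** The systematic scan can leak far more than an exact draw.

**Theorem 3.1 (Lower bound for the systematic scan).** *There are universal constants $\beta_0,C$ such that the following holds for all $d\ge3$, $n\ge1$ and $\beta\ge\beta_0$. There exist a Gaussian prior on $\mathbb R^d$, a smooth loss with values in $[0,1]$, a run length $T$, and two databases differing in at most*
$$\left\lceil \frac{Cn}{d\beta^{3/2}}\right\rceil$$
*records, on which the outputs of the systematic scan have total variation distance at least $0.9$. Consequently, this sampler is $\mu$-GDP only if $\mu\gtrsim\min\{1,d\beta^{3/2}/n\}$.*

In the construction, a planar statistic of the state starts at distance about $\sqrt\beta$ from equilibrium and spirals inward. The cyclic order makes it turn through about $d$ radians before it relaxes, while its fluctuations stay of order one. One record changes its speed by a relative amount $\beta/n$, and so displaces it by about $d\sqrt\beta\cdot\beta/n$.

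**Leakage due to aperiodicity.** Three blocks, used in a suitable order, can imitate an arbitrarily long sweep.

**Theorem 3.2 (Three blocks can expose a record).** *For all $n\ge1$ and $\beta\ge\beta_0$, there exist a Gaussian prior, a smooth loss with values in $[0,1]$, a partition of the coordinates into three blocks, and a finite data-independent schedule of those blocks, such that the outputs on two neighbouring databases have total variation distance at least $0.9$.*

For fixed $\beta$, the target in this theorem becomes perfectly private as $n\to\infty$. The proof adapts the separation of time scales that Paszkiewicz [17] and Kopecká and Müller [14] used to construct divergent products of orthogonal projections. Both theorems are proved in Appendix A.

## 4 Periodic Samplers Are Private at All Times

**Theorem 4.1 (Privacy without mixing).** *For every prior, every loss with values in $[0,1]$, every schedule of period $d$ and every $T$, the sampler of Definition 2.3 is $\mu$-GDP with*
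$$\mu\lesssim\frac\beta n\min\left\{\sqrt T,\ d\sqrt{1+\beta}\right\}.$$

The first term is the composition rate. The second shows that this bound stops growing after $O(d(1+\beta))$ sweeps, even if mixing takes arbitrarily longer.

| Analysis of the final state | Requires mixing? | Order of the privacy parameter |
|---|---|---|
| Composition of updates [10] | No | $\beta\sqrt T/n$ |
| Transfer from the target [4, 18, 20] | Yes | $\beta/n$, with the mixing error added to $\delta$ |
| Theorem 4.1 | No | $d\beta^{3/2}/n$ |
| Lower bound, Theorem 3.1 | – | $\min\{1,d\beta^{3/2}/n\}$ |

*Table 1: Guarantees for a schedule of period $d$, with $\beta\ge\beta_0$.*

The proof is in Appendix B. We view updates as orthogonal projections, as in [8], and write the sensitivity of an output probability as a line integral $\int h\,du$. Here $h$ is the density of the chain, and $u$ is a test function propagated backward in time. Entropy dissipation controls the length of the curve $(h,u)$ in each sweep. An isoperimetric inequality then controls the area it encloses. Periodicity lets us average the remaining term over many sweeps.

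Two earlier ideas are related to this argument. Entropy production limits sensitivity to elapsed time in thermodynamic uncertainty relations [3, 16]. Also, a fixed product $P$ of orthogonal projections satisfies $\|P^{N+1}-P^N\|=O(1/N)$ in $L^2$ [2, 7]. Passing through $L^2$ would cost a factor exponential in $\beta$, so we prove a weighted estimate directly.

**Remark 4.2.** The proof uses only that $U_D\in[0,\beta]$ and $|U_D-U_{D'}|\le\Delta$ for neighbours. Any such family, including one with latent variables, has $\mu\lesssim d\Delta\sqrt{1+\beta}$.

### 4.1 Consequences

**Choice of temperature.** For $\mu\le1$ and sufficiently large $\mu n/d$, Theorems 3.1 and 4.1 identify the largest inverse temperature at which the systematic scan is $\mu$-GDP on all instances and at all times. It is $\Theta((\mu n/d)^{2/3})$.

**Graphical models.** Suppose all $\pi_D$ are Markov with respect to one graph that has a proper colouring with $c$ colours. Updating a colour class is a single block update. Scanning by colour therefore has period $c$, regardless of the number of variables.

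**Secret orders.** Suppose each coordinate is chosen uniformly at random and the choices are not released. Add the chosen index to the state, and alternate between redrawing the index and redrawing that coordinate. This schedule has period two. Thus, when $d\beta^{3/2}\le n$, the systematic scan on the instance of Theorem 3.1 is less private than the secret random scan by a factor $\Omega(d)$.

**Generalization.** By Remark 2.2 and the replace-one argument [5], the expected generalization gap of any $[0,1]$-valued test loss is $O(d\beta\sqrt{1+\beta}/n)$ at all times. For $\beta\ge1$, this improves on the rate $\sqrt{\beta/n}$ of [12] when $d\beta\ll\sqrt n$.

## 5 Conclusions

A periodic Gibbs sampler started from its prior is private whether or not it has converged. Its worst-case privacy parameter is linear in the period, and the period cannot be replaced by the number of blocks. Our guarantee concerns one released state, and we have not optimized its constants. The lower bounds use ill-conditioned priors and do not quantify the run length. Whether they persist for product priors remains open.

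# Appendix

## A Proofs for Section 3

### A.1 Updates Along Subspaces

In this appendix the prior is a non-degenerate Gaussian and the loss is bounded and smooth. The *update along a subspace* $V$ redraws $x$ from the target $\pi$ conditioned on $x+V$. If the columns of $B$ form a basis of $V$, it maps a density $h$ relative to $\pi$ to
$$E_Vh(x)=\frac{\int h(x+By)\pi(x+By)\,dy}{\int\pi(x+By)\,dy}.$$
The operator $E_V$ is a contraction on $L^1(\pi)$. On $L^2(\pi)$ it is the orthogonal projection onto functions invariant under translation by $V$.

**Lemma A.1.**

1. *For $h\in L^1(\pi)$, the map $B\mapsto E_Vh\in L^1(\pi)$ is continuous on matrices of full column rank. The same holds for finite products of updates.*
2. *For bounded $h$, $(E_VE_{V'})^kh\to E_{V+V'}h$ in $L^1(\pi)$.*
3. *Suppose $V_1,\dots,V_j$ span the space. Fix a finite schedule of these subspaces and two databases. There is a sampler with a Gaussian prior and $j$ disjoint coordinate blocks, of dimensions $\dim V_i$, such that a fixed linear image of its output approximates the original output arbitrarily well in total variation on both databases.*

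*Proof.* For bounded continuous $h$, the first claim follows by dominated convergence, since $\pi$ is within constant factors of a Gaussian. Density and contraction extend it to $L^1$ and to products.

Von Neumann's theorem says that alternating two orthogonal projections converges strongly to the projection onto the intersection of their ranges. Since $\pi$ has a positive density, this intersection consists of the $(V+V')$-invariant functions. This gives the second claim.

For the third, collect bases of all the $V_i$ in a matrix $B$, which has full row rank. Choose additional rows $B'$ that complete it to an invertible matrix. For each new row, append an independent standard Gaussian coordinate that the loss ignores. For $\eta>0$, the columns of $\binom{B}{\eta B'}$ form a basis of the enlarged space. In this basis the corresponding subspaces are disjoint coordinate blocks, and the prior is still Gaussian. Let $\eta\to0$ and apply the first claim. ∎

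### A.2 Proof of Theorem 3.1

**The instance.** Identify $\mathbb R^2$ with $\mathbb C$, and use states $(\zeta,\xi)\in\mathbb C\times\mathbb R$. Put $R=\sqrt{\beta/12}$. Under the prior, $\zeta\sim\mathcal N(R,I_2)$ and $\xi\sim\mathcal N(0,1)$ are independent. Choose a smooth $\chi:\mathbb R\to[-3R,3R]$ with bounded derivatives and $\chi(x)=x$ on $[-2R,2R]$. For $z\in[0,1]$, let
$$\ell(\zeta,\xi;z)=\frac{R\chi(\operatorname{Re}\zeta)+3R^2}{\beta}+\frac{z(1+\cos\xi)}4\in[0,1].$$
The target is proportional to $e^{-W(\zeta)}p_\tau(\xi)$, where
$$W(\zeta)=\tfrac12|\zeta-R|^2+R\chi(\operatorname{Re}\zeta),\qquad p_\tau(\xi)\propto e^{-\xi^2/2-\tau\cos\xi},\qquad\tau=\frac\beta{4n}\sum_i z_i.$$
The gradient $\nabla W$ is Lipschitz, and $\nabla W(\zeta)=\zeta$ for $|\zeta|\le2R$.

The law $p_\tau$ is symmetric. Its variance $\sigma^2(\tau)$ equals $1$ at $\tau=0$, with derivative $-\operatorname{Cov}(\xi^2,\cos\xi)=e^{-1/2}>1/2$. Hence there is a universal $\gamma_0\in(0,1]$ such that every $\gamma\in(0,\gamma_0]$ admits $\tau\in(0,2\gamma]$ with $\sigma^2(\tau)=1+\gamma$.

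**The dynamics.** Let $\omega=e^{2\pi\mathrm i/d}$ and let $\rho>0$ be small. Update $t$ is along $v_t=(\rho\omega^t,1)$. This schedule has period $d$, and $v_1,\dots,v_d$ span $\mathbb R^3$.

Put $Y_t=\zeta_t-\rho\omega^{t+1}\xi_t$. Update $t$ keeps $\zeta-\rho\omega^t\xi$ equal to $Y_{t-1}$. It draws $\xi_t$ with density proportional to $p_\tau(\xi)e^{-W(Y_{t-1}+\rho\omega^t\xi)}$, and
$$Y_t=Y_{t-1}+\rho\omega^t(1-\omega)\xi_t.$$
Write $\cdot$ for the real inner product. Taylor expansion gives, conditionally on $Y_{t-1}=y$,
$$\mathbb E\xi_t=-\rho\sigma^2\,\omega^t\!\cdot\nabla W(y)+O(\rho^2),\qquad\mathbb E\xi_t^2=\sigma^2+O(\rho),\qquad\mathbb E\xi_t^4=O(1).$$
Since $\nabla W$ is Lipschitz and $p_\tau$ has Gaussian tails, the implied constants and all higher moments grow at most polynomially in $|y|$.

For $d\ge3$ we have $\sum_{t=1}^d\omega^t(\omega^t\!\cdot g)=dg/2$ for all $g\in\mathbb C$. Set
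$$\eta=\tfrac12\rho^2d\,(1-\cos(2\pi/d)),\qquad\kappa=\cot(\pi/d)\ge d/6.$$
The increment of $Y$ over one sweep from $y$ then has mean $-\eta\sigma^2(1-\mathrm i\kappa)\nabla W(y)+o(\eta)$, second moment matrix $2\eta\sigma^2I_2+o(\eta)$, and fourth moment $o(\eta)$. These estimates are locally uniform in $y$ as $\rho\to0$.

We use the standard diffusion approximation [19, Theorem 11.2.3]. It states that such locally uniform moment expansions, with Lipschitz limiting coefficients and convergent initial states, imply weak convergence to the corresponding diffusion. Thus, after $\lfloor1/\eta\rfloor$ sweeps, $Y$ converges in law to $Z_{\sigma^2}$, where
$$dZ_t=-(1-\mathrm i\kappa)\nabla W(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0\sim\mathcal N(R,I_2).$$

**Distinguishing the databases.** Until it leaves the disc of radius $2R$,
$$Z_t=e^{\mathrm i\kappa t}(Re^{-t}+O_t),$$
where $O$ is a standard stationary planar Ornstein–Uhlenbeck process. Choose a universal $r$ with $\mathbb P[\sup_{t\le2}|O_t|>r]\le0.01$. Put $C_1=10(r+1)$ and $\gamma=C_1/(\kappa R)$. For large enough $\beta_0$, we have $R\ge C_1$, $\gamma\le\gamma_0$ and $8\gamma\le\beta$.

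With probability at least $0.99$, $Z_t$ stays within $r$ of $c_t=Re^{-t+\mathrm i\kappa t}$ for all $t\le2$. Moreover,
$$|c_1-c_{1+\gamma}|\ge Re^{-1}\sin(C_1/R)\ge\frac{2C_1}{\pi e}>2r+2.$$

Let $D$ consist of zeros. Let $D'$ realize a value $\tau\le2\gamma$ with $\sigma^2(\tau)=1+\gamma$. This requires changing at most $\lceil8n\gamma/\beta\rceil\le\lceil Cn/(d\beta^{3/2})\rceil$ records. For small $\rho$, the probabilities of $\{|Y_T-c_1|<r+1\}$ under $D$ and $D'$ differ by at least $0.97$.

Lemma A.1(3) converts this sampler to a systematic scan on $\mathbb R^d$ with distance at least $0.9$. The bound on $\mu$ follows from Remark 2.2. ∎

### A.3 Proof of Theorem 3.2

Take the sampler on $\mathbb R^3$ above, with $d$ large enough that $D,D'$ are neighbours. Its outputs have distance at least $0.97$. We make finitely many replacements, each with arbitrarily small error on both databases.

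Append $2d$ independent standard Gaussian coordinates that the loss ignores, with basis vectors $e_1,\dots,e_d,e_1',\dots,e_d'$. For $\alpha>0$, define
$$A=\operatorname{span}\{e_i':i\le d\},\quad S_j=A+\operatorname{span}\{e_i+\alpha v_i:i\le j\},\quad S_j'=A+\operatorname{span}\{e_i:i\ge j\}.$$
A basis of $S_j+S_j'$ consists of the $e_i'$, the vector $v_j$, the vectors $e_i+\alpha v_i$ for $i<j$, and the $e_i$ for $i\ge j$. As $\alpha\to0$, it converges to a basis consisting of $v_j$ and all the auxiliary directions. The limiting update acts on $(\zeta,\xi)$ exactly as the update along $v_j$ does.

By Lemma A.1(1), we may therefore fix a small $\alpha$ and replace each update along $v_j$ by one along $S_j+S_j'$. By Lemma A.1(2), we may replace that update by a long alternation of $S_j$ and $S_j'$. Let $\mathcal H$ be the finite collection of intermediate densities in the resulting runs, each paired with its database.

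Now consider
$$V=\operatorname{span}\{e_i'+\alpha_i(e_i+\alpha v_i):i\le d\}.$$
Fix a tolerance $\delta>0$ and choose positive $\alpha_1,\dots,\alpha_d$ successively. Once $\alpha_1,\dots,\alpha_j$ are fixed, setting the later coefficients to zero gives $A+V=S_j$. So some power $(E_AE_V)^{k_j}$ is within $\delta$ of $E_{S_j}$ in $L^1$ on $\mathcal H$. By continuity, it stays within $2\delta$ whenever all later coefficients are sufficiently small. We impose this restriction on the remaining choices.

The same construction in reverse index order gives a subspace $V'=\operatorname{span}\{e_i'+\alpha_i'e_i:i\le d\}$ whose alternations with $A$ approximate every $E_{S_j'}$. Substitute these alternations into the schedule. By contraction, the total error is at most $2\delta$ times the number of substitutions, and that number was fixed before $\delta$.

The schedule now uses only $A,V,V'$, which span the space. Lemma A.1(3) turns them into three disjoint coordinate blocks. ∎

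## B Proofs for Section 4

Fix a probability measure $\pi$. All inner products and norms are taken with respect to it. Let $E_t$ be conditional expectation given $\phi_t$ under $\pi$.

### B.1 Bridges and Their Energy

**Definition B.1.** For $a,b\ge1$, an *$(a,b)$-bridge* is a pair of sequences of positive functions $(h_t,u_t)_{0\le t\le T}$ with
$$h_t=E_th_{t-1},\qquad u_{t-1}=E_tu_t,\qquad\frac{\sup h_0}{\inf h_0}\le e^a,\qquad\frac{\sup u_T}{\inf u_T}\le e^b.$$

Conditional expectation preserves upper and lower bounds, so restricting a bridge to a time interval gives another bridge. Both $h_t$ and $u_{t-1}$ are functions of $\phi_t$. Therefore the *mass*
$$m=\langle h_t,u_t\rangle=\langle h_t,u_{t-1}\rangle=\langle h_{t-1},u_{t-1}\rangle$$
does not depend on $t$. Define the function
$$I[i,j]=\sum_{t=i+1}^jh_t(u_t-u_{t-1}),\qquad\text{so that}\qquad\int I[i,j]\,d\pi=0.\tag{1}$$

The *reversal* $(\tilde h_t,\tilde u_t)=(u_{T-t},h_{T-t})$ is a $(b,a)$-bridge for the reversed schedule, which has the same period. Summation by parts gives
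$$I[i,j]-\tilde I[T-j,T-i]=h_ju_j-h_iu_i.\tag{2}$$
The right side has $L^1$ norm at most $2m$.

**Lemma B.2 (Energy and short intervals).** *For any schedule,*
$$\sum_t\langle h_t,(\sqrt{u_t}-\sqrt{u_{t-1}})^2\rangle\le bm,\qquad\sum_t\langle u_{t-1},(\sqrt{h_t}-\sqrt{h_{t-1}})^2\rangle\le am,\tag{3}$$
*and*
$$\|I[i,j]\|_1\le2m\left(1+\sqrt{(j-i)\min\{a,b\}}\right).\tag{4}$$

*Proof.* Use $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. The $t$th term in the first sum is then at most
$$\langle h_t,u_t\log u_t\rangle-\langle h_{t-1},u_{t-1}\log u_{t-1}\rangle.$$
These differences telescope to at most $m\log(\sup u_T/\inf u_T)\le bm$. Reversal gives the second inequality.

Since $\|\sqrt{h_t}(\sqrt{u_t}+\sqrt{u_{t-1}})\|_2\le2\sqrt m$, Cauchy–Schwarz gives $\|I[i,j]\|_1\le2m\sqrt{(j-i)b}$. Apply this also to the reversal and use (2). ∎

### B.2 Shifting by One Sweep

In the next two lemmas the schedule has period $d$ and $T=Nd$. Write
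$$H_k=h_{kd},\qquad V_k=u_{kd},\qquad K=\lceil4000d(a+b)\rceil.$$
Sweep $k$ consists of the times $kd<t\le(k+1)d$.

The energies in (3) pair $h$ and $u$ at adjacent times. We need to pair them a whole sweep apart, although $h$ may drop sharply within a sweep. The next proof charges such drops to a concave potential.

**Lemma B.3.** *If $N\ge2K$, then*
$$\sum_{k=0}^{N-K-1}\langle H_k,(\sqrt{V_{k+1}}-\sqrt{V_k})^2\rangle\lesssim dbm,\qquad\sum_{k=K}^{N-1}\langle V_{k+1},(\sqrt{H_{k+1}}-\sqrt{H_k})^2\rangle\lesssim dam.$$

*Proof.* The second inequality is the reversal of the first, so we prove the first.

Put $J=N-1$ and $u_t^+=u_{t+d}$ for $t\le Jd$. By periodicity, $(h,u^+)$ is an $(a,b)$-bridge on $[0,Jd]$. Call its mass $m^+$. Let $q_t=(\sqrt{u_t^+}-\sqrt{u_t})^2$. Then $q_{t-1}$ is a function of $\phi_t$, and conditional Cauchy–Schwarz gives $q_{t-1}\le E_tq_t$.

For $k<J$, define
$$\Lambda_k=\sum_{t\text{ in sweep }k}\sqrt{h_t}\left(|\sqrt{u_t}-\sqrt{u_{t-1}}|+\Big|\sqrt{u_t^+}-\sqrt{u_{t-1}^+}\Big|\right).$$
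By (3), $\sum_{k<J}\|\Lambda_k\|_2^2\le2db(m+m^+)$.

**A concave potential.** For $\theta,x>0$, set
$$w_\theta(x)=x\log(1+\sqrt{\theta/x}),\qquad\psi_\theta(x)=\frac{\sqrt\theta}{\sqrt\theta+\sqrt x}.$$
Differentiation gives
$$-w_\theta''(x)=\frac{\psi_\theta(x)(1+\psi_\theta(x))}{4x}\ge\frac{\psi_\theta(x)}{4x},\qquad\theta\,\partial_\theta w_\theta(x)=\frac{x\psi_\theta(x)}2.\tag{5}$$
Let $\theta_k=(\inf h_0)e^{(J-k)/(128d)}$, and abbreviate $w_k=w_{\theta_k}$ and $\psi_k=\psi_{\theta_k}$. Since $\psi_k\le2\psi_{k+1}$, (5) implies
$$w_k(x)-w_{k+1}(x)\le\frac{x\psi_{k+1}(x)}{128d}.\tag{6}$$

For $t$ in sweep $k<J$, let
$$B_t=w_k(h_t)-w_k(h_{t-1})-w_k'(h_t)(h_t-h_{t-1})\ge0.$$
The linear term is orthogonal to $q_{t-1}$, because $q_{t-1}w_k'(h_t)$ is a function of $\phi_t$. Using also $w_k\ge0$ and $q_{t-1}\le E_tq_t$, we obtain
$$\langle q_{t-1},B_t\rangle\le\langle w_k(h_t),q_t\rangle-\langle w_k(h_{t-1}),q_{t-1}\rangle.\tag{7}$$

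**A pointwise bound.** We claim that
$$\psi_k(H_k)H_kq_{kd}\le16\Lambda_k^2+64d\sum_{t\text{ in sweep }k}q_{t-1}B_t.\tag{8}$$
Fix a point of $\Omega$, and write $H=H_k$ and $q=q_{kd}$. We may assume $\sqrt{Hq}>4\Lambda_k$, since otherwise (8) is immediate.

If $h_t\ge H/4$ throughout the sweep, then $\sqrt{Hq}=\sqrt H\,|\sqrt{V_{k+1}}-\sqrt{V_k}|\le2\Lambda_k$, a contradiction. So there is a first time $t^*$ in the sweep with $h_{t^*}<H/4$. For $kd\le t<t^*$, the triangle inequality gives $\sqrt H\,|\sqrt{q_t}-\sqrt q|\le2\Lambda_k$. Hence $q_t\ge q/4$ at those times.

Let $\lambda_t$ be the length of the part of $[H/4,H]$ lying between $h_{t-1}$ and $h_t$. Taylor's formula with integral remainder and (5) give $B_t\ge\psi_k(H)\lambda_t^2/(8H)$. Also, $\sum_{kd<t\le t^*}\lambda_t\ge3H/4$. By Cauchy–Schwarz,
$$\sum_{kd<t\le t^*}q_{t-1}B_t\ge\frac q4\cdot\frac{\psi_k(H)}{8H}\cdot\frac{9H^2}{16d}\ge\frac{\psi_k(H)Hq}{64d}.$$
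This proves (8).

**Summation.** Put $F_k=\langle w_k(H_k),q_{kd}\rangle$ and $S_k=\langle\psi_k(H_k)H_k,q_{kd}\rangle$. Combining (6)–(8) gives
$$S_k\le16\|\Lambda_k\|_2^2+64d(F_{k+1}-F_k)+\tfrac12S_{k+1}.$$
We have $F_0\ge0$. Since $\theta_J\le H_J$, we also have $F_J,S_J\le\langle H_J,q_{Jd}\rangle\le m+m^+$. Summing over $k<J$ yields $\sum_{k<J}S_k\le200db(m+m^+)$.

For $k\le J-K$ we have $\theta_k\ge e^a\inf h_0\ge H_k$, so $\psi_k(H_k)\ge1/2$. Thus
$$\sum_{k=0}^{N-K-1}\langle H_k,q_{kd}\rangle\le400db(m+m^+).\tag{9}$$
By the triangle inequality in $L^2$, each term on the left is at least $(\sqrt{m^+}-\sqrt m)^2$. There are at least $K\ge4000db$ terms. Therefore $(\sqrt{m^+}-\sqrt m)^2\le(m+m^+)/10$, which implies $m^+\le3m$. Substituting this into (9) finishes the proof. ∎

### B.3 The Area Enclosed by a Sweep

**Lemma B.4.** *Let $A_k=I[kd,(k+1)d]-H_k(V_{k+1}-V_k)$. If $N\ge2K$, then*
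$$\sum_{k=K}^{N-K-1}\|A_k\|_1\lesssim d\sqrt{ab}\,m.$$

*Proof.* Fix a point of $\Omega$. For each $t$ in sweep $k$, draw the segments
$$(h_{t-1},u_{t-1})\to(h_t,u_{t-1})\to(h_t,u_t)$$
in the positive quadrant. Close the curve by $(H_{k+1},V_{k+1})\to(H_k,V_{k+1})\to(H_k,V_k)$. Then $A_k=\oint h\,du$.

Define
$$P_k=\oint\sqrt h\,|d\sqrt u|,\qquad Q_k=\oint\sqrt u\,|d\sqrt h|,\qquad r=\sqrt{hu}.$$
Because the curve is closed, $r_{\max}-r_{\min}\le(P_k+Q_k)/2$ and $\oint d\log u=0$. Hence
$$|A_k|=\left|\oint(r^2-r_{\min}^2)\,d\log u\right|\le2(r_{\max}-r_{\min})\oint r\,|d\log u|\le2(P_k+Q_k)P_k.$$
Since $\oint h\,du=-\oint u\,dh$, the same bound holds with the last factor replaced by $Q_k$. Taking the smaller bound gives $|A_k|\le4P_kQ_k$.

The length $P_k$ consists of $d$ terms controlled by (3) and one closing term controlled by Lemma B.3. Over the stated range of $k$, this gives $\sum_k\|P_k\|_2^2\lesssim dbm$. Likewise, $\sum_k\|Q_k\|_2^2\lesssim dam$. Apply Cauchy–Schwarz. ∎

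**Proposition B.5.** *For every schedule of period $d$, every $T$ and every $(a,b)$-bridge,*
$$\|I[0,T]\|_1\lesssim d\sqrt{ab}\,m.$$

*Proof.* Normalize $m=1$. An incomplete final sweep contributes $O(\sqrt{dab})$ by (4), so assume $T=Nd$. We apply Lemma B.4 with parameters $(a+1,b+1)$ and take $K=\lceil4000d(a+b+2)\rceil$.

Since $dK\min\{a,b\}\lesssim d^2ab$, inequality (4) bounds the contribution of any interval of at most $10K$ sweeps by $O(d\sqrt{ab})$. We may therefore assume $N\ge10K$.

Split the run after $\lfloor N/2\rfloor$ sweeps. By (2), the second part equals an initial part of the reversal, up to $L^1$ error $2$. The desired bound is symmetric in $a$ and $b$, so it suffices to treat $I[0,N'd]$ for $N'\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$. Using (4) for the first $K$ sweeps and Lemma B.4 for the others,
$$\|I[0,N'd]\|_1\lesssim d\sqrt{ab}+\sum_{k=K}^{N'-1}\|H_k(V_{k+1}-V_k)\|_1.\tag{10}$$

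Fix $k<N'$ and a function $G$ with $H_k\le G\le2H_k$. Set $g_{kd}=G$ and $g_t=E_tg_{t-1}$ for $t>kd$. Then $(g,u)$ is an $(a+1,b+1)$-bridge on $[kd,T]$. It has mass at most $2$ and at least $N/2$ sweeps.

The number $\langle g_{jd},V_{j+1}-V_j\rangle$ is the mass of $(g,u^+)$ minus the mass of $(g,u)$. It is therefore the same for all $k\le j<N$. By (1), it also equals $-\int A_j\,d\pi$, where $A_j$ is computed for $(g,u)$. Lemma B.4 bounds the sum of $\|A_j\|_1$ over at least $N/2-2K\ge0.3N$ values of $j$. Consequently,
$$|\langle G,V_{k+1}-V_k\rangle|\lesssim\frac{d\sqrt{ab}}N.$$

Let $\Gamma=\{V_{k+1}>V_k\}$. Apply this bound to $G=(1+\mathbf1_\Gamma)H_k$ and to $G=(1+\mathbf1_{\Gamma^c})H_k$, and subtract. We obtain $\|H_k(V_{k+1}-V_k)\|_1\lesssim d\sqrt{ab}/N$. Substitution into (10) proves the proposition. ∎

### B.4 Proof of Theorem 4.1

Fix neighbours $D,D'$ and put $\Delta=\beta/n$. For $s\in[0,1]$, let $U_s=(1-s)U_D+sU_{D'}$ and $\pi_s\propto e^{-U_s}\nu$. The update operators for this target are
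$$E_t^sf=\frac{\mathbb E_\nu[e^{-U_s}f\mid\phi_t]}{\mathbb E_\nu[e^{-U_s}\mid\phi_t]}.$$
They are continuously differentiable in $s$ as operators on $L^\infty(\nu)$, with
$$\partial_sE_t^sf=E_t^s\big[(U_D-U_{D'})(f-E_t^sf)\big].$$

Let $f$ be positive with $\sup f/\inf f\le e^b$, where $b\ge1$. Its expectation at the output is $m(s)=\int E_1^s\cdots E_T^sf\,d\nu$. Since $U_s\in[0,\beta]$, the functions $h_0=d\nu/d\pi_s$ and $u_T=f$ define a $(1+\beta,b)$-bridge under $\pi_s$, with mass $m(s)$. The product rule and self-adjointness of the $E_t^s$ give
$$m'(s)=\sum_{t=1}^T\big\langle h_t,(U_D-U_{D'})(u_t-u_{t-1})\big\rangle=\langle U_D-U_{D'},I[0,T]\rangle.$$
The case $T=0$ is trivial. For $T\ge1$, inequality (4) and Proposition B.5 yield
$$|m'(s)|\lesssim\mu_0\sqrt b\,m(s),\qquad\mu_0=\Delta\min\{\sqrt T,d\sqrt{1+\beta}\}.\tag{11}$$

Let $p(s)$ be the probability that the output lies in an event $A$. Every output law is equivalent to $\nu$. So $p$ is identically $0$, identically $1$, or always in $(0,1)$, and only the last case needs an argument.

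Fix $s_0$. Apply (11) at $s=s_0$ to $f=\mathbf1_A+p(s_0)$, with $b=\log(e/p(s_0))$. Here $m(s_0)=2p(s_0)$ and $m'=p'$. Doing the same for the complement of $A$ shows that, at every $s$,
$$|p'|\lesssim\mu_0\,\bar p\sqrt{\log(e/\bar p)},\qquad\bar p=\min\{p,1-p\}.$$

The ratio $\Phi'(\Phi^{-1}(x))/(x\sqrt{\log(e/x)})$ is continuous and positive on $(0,1/2]$, and tends to $\sqrt2$ as $x\to0$. It is thus bounded below by a positive constant. By symmetry of the normal density,
$$\left|\frac d{ds}\Phi^{-1}(p(s))\right|\lesssim\mu_0.$$
Integrating over $s\in[0,1]$ gives Definition 2.1 with $\mu\lesssim\mu_0$. ∎
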